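# The price of observation in nearly deterministic Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process (MDP) with observation costs, the decision maker learns the state only when it pays to look. If its actions are reliable, it should rarely need to. We ask how much reward is lost when each action departs from its intended effect with a small probability $\varepsilon$.

We answer this question, for long-run average reward and a fixed positive observation cost, in every finite MDP that is *recoverable*. This means that its most profitable cycles of intended moves can be reached from any state by intended moves. As $\varepsilon\to0$, the loss relative to free observation is either $O(\varepsilon)$ or $\Theta(\varepsilon^{d/(d+1)})$ for a positive integer $d$. Which case holds, and the value of $d$, can be computed. In the second case a fixed sensing interval achieves the optimal loss to within a constant factor. Every $d$ occurs, in an MDP with logarithmically many states. Without recoverability the classification fails.

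## 1 Introduction

Hansen (1997) studied MDPs in which perfect information can be bought at a price. His policies map each observed state to a sequence of actions, which is executed blindly and ends with another observation. His main example is a robot whose moves usually succeed, and his applications include machines that occasionally deteriorate. Both are deterministic systems disturbed by occasional slips, which is why long blind sequences can work in them.

This suggests a question. How does the price of having to pay for observations fall as the system becomes more reliable? Hansen also points out that a state-dependent sensing interval can outperform the fixed intervals of earlier work (Sheridan, 1970; Abramson, 1993). Can it improve the rate at which the price falls, or only the constant?

Rates are known for particular models. If a single fault causes losses until it is detected, the best interval has order $\varepsilon^{-1/2}$ and the loss per step has order $\varepsilon^{1/2}$. This is the square-root law of inspection and checkpointing (Barlow, Hunter, & Proschan, 1963; Young, 1974). Replicated computations, which tolerate several faults, give larger exponents such as $2/3$ (Benoit et al., 2018, 2019). These analyses optimize the parameters of a prescribed schedule. In a general MDP, the decision maker can use arbitrary action sequences to avoid or undo errors that it cannot see.

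For general MDPs with observation costs there are algorithms, truncation bounds, and conditions under which it is best to observe at every step (Hansen, 1994; Nam, Fleming, & Brunskill, 2021; Kapoor & Nair, 2025). There are also methods for optimizing observation schedules fixed in advance (Zhong, Rossi, & Shell, 2023). We know of no general result on small noise. Under complete observation, the optimal average reward expands in integer powers of $\varepsilon$ (see Avrachenkov, Filar, & Howlett, 2013). Without observation, exact questions about average reward are undecidable, even for ergodic systems (Madani, Hanks, & Condon, 2003; Chatterjee et al., 2024).

We show that, for recoverable systems under the average-reward criterion, the price is either $O(\varepsilon)$ or has one of the exact orders
$$\varepsilon^{1/2},\quad \varepsilon^{2/3},\quad \varepsilon^{3/4},\quad \varepsilon^{4/5},\quad\dots$$
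Nothing in between is possible, not even a logarithmic correction. The reason is that good blind sequences can be improved. A single sequence that beats one of these rates by a large enough constant factor, at a single small value of $\varepsilon$, can be rebuilt into nested loops that achieve the next rate for all small $\varepsilon$.

Finding nested idempotent factors in long words is a standard idea in automata theory (Simon, 1990). The closest result in method is due to Colcombet, Daviaud, and Zuleger (2014), who proved that the growth exponent of a max-plus automaton is a computable rational number. Their automata take a maximum over runs. Here we must sum over histories with any number of slips, and the exponents are confined to a discrete sequence.

Section 2 defines the model. Section 3 proves the classification and shows how to compute the exponent. Section 4 gives examples showing that every listed exponent occurs and that recoverability cannot be dropped.

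## 2 Model

Let $S$ and $A$ be finite sets of states and actions. A *move* $(s,a)$ has a reward $r(s,a)$ and an *intended* successor $s\cdot a$. At each step, independently with probability $\varepsilon$, a *slip* occurs and the next state is drawn instead from a fixed distribution $q(s,a,\cdot)$:
$$p_\varepsilon(s,a,s')=(1-\varepsilon)\,\mathbf 1[s'=s\cdot a]+\varepsilon\, q(s,a,s').$$
The moves of Hansen's robot have this form with $\varepsilon=0.2$. Let $q_0$ be the smallest positive value of $q$.

The initial state is known. With each action, the decision maker may pay $c>0$ to learn the resulting state. Otherwise it learns nothing, not even the reward. Policies may be randomized and history dependent.

The *gain* of a policy is the limit inferior of its expected net reward per step. Let $\gamma(\varepsilon,c)$ be the supremum of the gains. The *loss* of a policy is $\gamma(\varepsilon,0)$ minus its gain, and the *price of observation* is
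$$\Pi(\varepsilon)=\gamma(\varepsilon,0)-\gamma(\varepsilon,c).$$
Asymptotic notation refers to $\varepsilon\to0$, with $c$ and all other data fixed. The letter $C$ denotes constants that do not depend on $\varepsilon$ or $c$.

Let $g$ be the largest mean reward of a cycle of intended moves. A move is *efficient* if it lies on a cycle with mean $g$, and *wasteful* otherwise. A state is *good* if it has an efficient move. The MDP is *recoverable* if every good state can be reached from every state by intended moves. This holds, for example, if the graph of intended moves is strongly connected. We assume recoverability except in the last example of Section 4.

A standard potential argument reduces rewards to counts of wasteful moves. Add $\eta>0$ to the reward of each wasteful move, with $\eta$ so small that no cycle has mean above $g$. Let $\psi(s)$ be the largest sum of (modified reward $-\,g$) along a finite intended path from $s$. Then
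$$\ell(s,a)=g-r(s,a)+\psi(s)-\psi(s\cdot a)$$
is nonnegative, and is at least $\eta$ on wasteful moves. It sums to zero around cycles with mean $g$, so it vanishes on efficient moves. Telescoping gives, uniformly over policies and horizons $H$,
$$gH-\mathbb E[\text{net reward}]=\mathbb E\sum_{t=1}^H\ell(s_t,a_t)+c\,\mathbb E[\text{number of observations}]+O(1+\varepsilon H).\tag{1}$$

With free observations, one can take efficient moves in good states and a shortest intended path to a good state elsewhere. This makes at most $|S|$ wasteful moves initially and after each slip. Hence
$$\gamma(\varepsilon,0)=g+O(\varepsilon).\tag{2}$$

## 3 Analysis

We first reduce the problem to finding long action sequences with little waste. We then show that nested loops are, up to constants, the best such sequences.

### 3.1 Blind action sequences

We call a finite action sequence a *word*. Let $R_\varepsilon(s,w)$ be the expected number of wasteful moves when the word $w$ is executed from $s$.

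> 1. *Return:* From the known current state, execute an intended route to $s$ of fewer than $|S|$ moves. Use a route of efficient moves if one exists.
> 2. *Execute:* Follow $w$ until $T$ steps have passed since the start of step 1.
> 3. *Observe:* Pay to observe the result of the last action, and go to step 1.
>
> **Figure 1:** A policy with fixed sensing interval $T$, built from a good state $s$ and a word $w$ of length $T$.

**Lemma 1** *(a) Let $w$ have length $T\ge|S|$, and suppose that its slip-free execution from $s$ makes only efficient moves. Then the policy of Figure 1 has gain at least*
$$g-C\left(\frac{R_\varepsilon(s,w)+c}{T}+\varepsilon\right).$$
*(b) Suppose that $R_\varepsilon(s,w)>1$ for every state $s$ and every word $w$ of length $T$. Then under any policy, the expected number of wasteful moves plus observations in the first $H$ steps is at least $\lfloor H/T\rfloor$.*

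*Proof.* (a) A round without slips ends in a state reached from $s$ by efficient moves. Each efficient move lies on a cycle of efficient moves, so the next return route is efficient. After the first round, planned wasteful moves on the route therefore number at most $|S|\cdot\varepsilon T$ in expectation. A slip on the route has probability at most $|S|\varepsilon$ and spoils at most $T$ moves. So the expected waste per round is at most $R_\varepsilon(s,w)+2|S|\varepsilon T$. Apply (1).

(b) Divide time into blocks of $T$ steps. Condition on the full history before a block and on the policy's random bits. This determines the policy's behavior until its next observation. Either that observation falls within the block, or the policy executes a fixed word of length $T$ from a fixed state. □

To estimate $R_\varepsilon$ we count the ways in which waste can arise. Add a state $\bot$ with $\bot\cdot a=\bot$. A *jump* at a move $(s,a)$, where $s\in S$, leads to any $s'$ with $q(s,a,s')>0$. It may also lead to $\bot$ if the move is wasteful. There are no jumps from $\bot$.

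A *run* of a word jumps at a specified set of positions and follows intended moves elsewhere. A run from a state of $S$ to $\bot$ is a *failure*. Thus a failure with $m$ jumps describes $m-1$ slips followed by a wasteful move. Let $F_m(s,w)$ be the number of $m$-element sets of positions that are the jump sets of failures of $w$ from $s$. If $w$ has length $T$, union bounds give, for every $d\geq1$,
$$R_\varepsilon\le\sum_{m\ge1}\varepsilon^{m-1}F_m,\qquad R_\varepsilon\le\sum_{m=1}^{d}\varepsilon^{m-1}F_m+T(\varepsilon T)^d.\tag{3}$$
The last term covers moves preceded by at least $d$ slips. Conversely, if $T\le1/\varepsilon$ and $\varepsilon\le1/2$, then for every $m$,
$$R_\varepsilon\ge\tfrac14(q_0\varepsilon)^{m-1}F_m.\tag{4}$$
To see this, choose one failure for each jump set. With probability at least $(q_0\varepsilon)^{m-1}(1-\varepsilon)^T$, exactly its slips occur before its last jump. These events are disjoint for different sets with the same last position, and $(1-\varepsilon)^T\geq1/4$.

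The *profile* $\phi(w)$ of a word is the pair $(D,J)$, where $D$ is the map $x\mapsto x\cdot w$ on $S\cup\{\bot\}$, and $J$ is the set of pairs of states joined by a run of $w$ with exactly one jump. Composing relations from left to right, profiles multiply under concatenation by
$$(D,J)(D',J')=(DD',\ JD'\cup DJ').$$
They form a finite monoid $M$. For a profile $e$, we write $x\cdot e$ for its map and $J(e)$ for its relation. It is *idempotent* if $ee=e$.

### 3.2 Loop programs

A *program of depth $d$* consists of a start state $s\in S$, a nonempty word $u_1$, and words $u_k,v_k$ for $2\le k\le d$. Put
$$e_1=\phi(u_1),\qquad e_k=\phi(u_k)\,e_{k-1}\,\phi(v_k).$$
We require that every $e_k$ be idempotent and that, for $k\ge2$,
$$e_k\,\phi(u_k)=\phi(u_k),\qquad\phi(v_k)\,e_k=\phi(v_k).\tag{5}$$
A program generates words, together with their nested structure, as follows.

- An *iteration* of level 1 is the word $u_1$.
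- A *loop* of level $k$ is a concatenation of one or more iterations of level $k$.
- An iteration of level $k\ge2$ is a word $u_kzv_k$, where $z$ is a loop of level $k-1$.

Different loops may have different numbers of iterations. All loops and iterations of level $k$ have profile $e_k$.

A run *touches* an iteration if it jumps inside it. A program is *safe* if, on every loop of level $d$, every failure from $s$ satisfies
$$\tau\le(d+1)(m-1),\tag{6}$$
where $m$ is the number of jumps and $\tau$ is the number of touched iterations of all levels. The *order* of the MDP is the supremum of the depths of its safe programs. It depends only on the intended moves, the support of $q$, and the set of efficient moves.

The touched iterations form a forest under inclusion. Call a run *spread* if this forest has $m$ leaves. In a spread run, each leaf contains one jump and every jump lies in a leaf. Since $\tau$ is at most $d$ times the number of leaves, **a failure that violates (6) must be spread and have $m\le d$.**

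A safe program has no failure with one jump. Its slip-free executions therefore make only efficient moves, and its start state is good.

**Lemma 2** *Fix a safe program of depth $d$. Let $w_n$ be the loop of level $d$ in which every loop has $n$ iterations. Then $n^d\le|w_n|\le Cn^d$, and $R_\varepsilon(s,w_n)\le C\varepsilon n^{d+1}$ whenever $\varepsilon n^{d+1}\le1$.*

*Proof.* The length bound is immediate. A jump set of size $m\le d$ is determined by three things: the shape of its forest, the index of each touched iteration within its loop, and the place of each jump in the word $u_k$ or $v_k$ of some touched iteration. Only the number of choices for the indices depends on $n$. By (6), $F_m\le Cn^{(d+1)(m-1)}$. Also $F_1=0$, and $|w_n|(\varepsilon|w_n|)^d\le C(\varepsilon n^{d+1})^d$. Apply the second bound in (3). □

### 3.3 From long sequences to loop programs

An arbitrary word need not repeat anything. We show that it nevertheless contains factors that imitate loops.

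Fix positive integers $d$ and $\rho$. A *gadget of level $k$* is a concatenation of $d$ nonempty *pieces*, all with the same idempotent profile $e_k$. For $k=1$ nothing more is required, and the *type* of the gadget is $e_1$.

For $k\ge2$, we also require a type of level $k-1$ and profiles $U_k,V_k$ with $e_kU_k=U_k$ and $V_ke_k=V_k$. Each piece must contain $\rho$ disjoint gadgets of that type. For each of them, the part of the piece to its left must have profile $U_k$, and the part to its right must have profile $V_k$. The type of the whole gadget consists of $e_k,U_k,V_k$ and the lower type.

Any concatenation of consecutive pieces again has the properties required of a piece. The number of types of each level is bounded independently of $\rho$.

**Lemma 3** *There are integers $C_k$, independent of $\rho$, such that every word of length $C_k\rho^{k-1}$ contains a gadget of level $k$.*

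*Proof.* We use Ramsey's theorem (1930): if the pairs of a sufficiently large finite set are colored with a given number of colors, then some $3d+1$ elements have all their pairs colored alike.

For $k=1$, place cut points between all letters. Color each pair of cut points by the profile of the factor between them.

For $k\ge2$, let $Q$ be $|M|^2$ times the number of types of level $k-1$. Place cut points at spacing $Q\rho\cdot C_{k-1}\rho^{k-2}$. By induction, the factor between any two cut points contains $Q\rho$ disjoint gadgets of level $k-1$. Some $\rho$ of them have the same type and the same left and right profiles $U,V$ within the factor. Color the pair by this type, $U$, $V$, and the profile of the factor.

In both cases, a number of cut points independent of $\rho$ yields $3d+1$ whose pairs have one color. The common profile $e$ is idempotent. Group the $3d$ consecutive factors in threes to form $d$ pieces. For $k\ge2$, the gadgets in the middle factor of each piece have left and right profiles $U_k=eU$ and $V_k=Ve$, as required. □

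The next lemma is the central step. Its hypothesis concerns a length of order $\varepsilon^{-(d-1)/d}$. By Lemma 2, its conclusion provides lengths of order $\varepsilon^{-d/(d+1)}$.

**Lemma 4** *For each $d\ge1$ there is an integer $K$ such that the following holds for all sufficiently small $\varepsilon$. Let $\rho=\lceil\varepsilon^{-1/d}\rceil$. If $R_\varepsilon(s_0,w)\le1$ for some state $s_0$ and some word $w$ of length $K\rho^{d-1}$, then there is a safe program of depth $d$ whose words $u_k,v_k$ have length at most $|M|$.*

*Proof.* Fix an integer $K_0>4q_0^{1-d}$. By Lemma 3 and the pigeonhole principle, we can choose $K$ so that $w$ contains $K_0$ disjoint gadgets of level $d$ with two properties. They have the same type, and the slip-free execution from $s_0$ enters all of them in the same state $s$.

Choose a shortest nonempty word $u_1$ with profile $e_1$, and shortest words $u_k,v_k$ with profiles $U_k,V_k$, as specified by this type. Their lengths are at most $|M|$. Since $e_k=U_ke_{k-1}V_k$, they form a program with start state $s$.

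*Claim.* Suppose that a loop of level $k$ has a spread run from $x$ to $y$ with $m$ jumps, $1\le m\le d$, which touches $\tau$ iterations. Then every level-$k$ gadget of the corresponding type has runs from $x$ to $y$ with at least $\rho^{\tau-m}$ different jump sets of size $m$.

We use induction on $k$. Let $j\le m$ be the number of touched iterations of level $k$. Cut the loop into $j$ segments of consecutive iterations, with one touched iteration in each. Cut the gadget into $j$ nonempty segments of consecutive pieces. Suppose that the run crosses the $i$th loop segment from $x_{i-1}$ to $x_i$, with $m_i$ jumps and $\tau_i$ touched iterations. It suffices to find $\rho^{\tau_i-m_i}$ jump sets of size $m_i$ for the same crossing of the $i$th gadget segment, since these choices can be combined freely.

If the touched iteration is a leaf, then $m_i=\tau_i=1$. Both segments have profile $e_k$, so the gadget segment has a one-jump run from $x_{i-1}$ to $x_i$. This case covers $k=1$.

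Otherwise all $m_i$ jumps lie in the inner loop $z$ of the touched iteration. By (5), the parts of the segment to the left and right of $z$ have profiles $U_k$ and $V_k$. The run on $z$ is spread and touches $\tau_i-1$ iterations. The gadget segment contains $\rho$ disjoint lower gadgets with these same left and right profiles. By induction, each supplies $\rho^{\tau_i-1-m_i}$ jump sets. Sets from disjoint gadgets are different, which proves the claim.

Now suppose that the program is not safe. Then some spread failure has $m\le d$ and $\tau\ge(d+1)(m-1)+1$, that is, $\tau-m\ge d(m-1)$. Applying the claim to each of the $K_0$ gadgets gives
$$F_m(s_0,w)\ge K_0\,\rho^{d(m-1)}\ge K_0\,\varepsilon^{-(m-1)}.$$
For small $\varepsilon$ we have $|w|\le1/\varepsilon$. So (4) gives $R_\varepsilon(s_0,w)\ge K_0q_0^{d-1}/4>1$, a contradiction. □

A word of constant length that follows a cycle with mean $g$ has $R_\varepsilon=O(\varepsilon)$. Lemma 4 with $d=1$ therefore shows that the order is always at least 1.

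### 3.4 The possible exponents

**Theorem 1** *If a recoverable MDP has finite order $d$, then for every fixed $c>0$,*
$$\Pi(\varepsilon)=\Theta\big(\varepsilon^{d/(d+1)}\big).$$
*A loss of this order is achieved by a policy with a fixed sensing interval of length $\Theta(\varepsilon^{-d/(d+1)})$.*

*Proof.* For the upper bound, apply Lemma 2 with $n=\lfloor\varepsilon^{-1/(d+1)}\rfloor$, followed by Lemma 1(a) and (2).

For the lower bound, note that there is no safe program of depth $d+1$. By Lemma 4, for small $\varepsilon$ every word of length $T=K\lceil\varepsilon^{-1/(d+1)}\rceil^d$ has $R_\varepsilon>1$ from every state. Lemma 1(b), (1) and (2) give
$$\Pi(\varepsilon)\ge\frac{\min(\eta,c)}{T}-O(\varepsilon).\qquad\square$$

When observations are expensive, it may be better to do without them and use costly actions that reset the state. When they are cheap enough, the exponent also determines how often a good policy looks.

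**Theorem 2** *For a recoverable MDP of finite order $d$, there is $c_0>0$ with the following property. For each fixed $c\in(0,c_0)$ and all small $\varepsilon$, every policy with gain at least $\gamma(\varepsilon,c)-\varepsilon$ makes $\Theta(\varepsilon^{d/(d+1)})$ expected observations per step in the long run.*

*Proof.* Put $\alpha=d/(d+1)$. Let $W_H$ and $N_H$ be the expected numbers of wasteful moves and observations per step over the first $H$ steps. The preceding proof shows that $W_H+N_H\ge\kappa\varepsilon^\alpha$ for large $H$, with $\kappa>0$ independent of $c$.

For $c\le1$, apply Lemma 2 with $n=\lfloor(c/\varepsilon)^{1/(d+1)}\rfloor$. Then $R_\varepsilon(s,w_n)\le Cc$, and Lemma 1(a) gives $g-\gamma(\varepsilon,c)\le Cc^{1-\alpha}\varepsilon^\alpha+O(\varepsilon)$. By (1), the policy in the statement satisfies, for all large $H$,
$$\eta W_H+cN_H\le Cc^{1-\alpha}\varepsilon^\alpha+O(\varepsilon).$$
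Thus $N_H=O(\varepsilon^\alpha)$. Choose $c_0\le1$ with $Cc_0^{1-\alpha}\le\eta\kappa/4$. For small $\varepsilon$ we then have $W_H\le\kappa\varepsilon^\alpha/2$, and so $N_H\ge\kappa\varepsilon^\alpha/2$. □

### 3.5 Computing the order

Two questions remain. If the order is infinite, the results so far leave room for a price such as $\varepsilon\log(1/\varepsilon)$. They also give no point at which a search for deeper programs can stop. We settle both by showing that a sufficiently deep program can be collapsed to two loops of about $\varepsilon^{-1/2}$ iterations each.

**Theorem 3** *Let $\Lambda=2|S|+1$ and $d_0=2\Lambda^{3|S|^3}$. If a recoverable MDP has a safe program of depth $d\ge d_0$, then for every fixed $c>0$ a policy with a fixed sensing interval has loss $O(\varepsilon)$, and the order is infinite.*

*Proof.* We choose two levels, build a word from them, and then bound its waste.

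*Choosing the levels.* Let $I_k$ be the set of fixed points of $e_k$ in $S\cup\{\bot\}$, and let $G_k=J(e_k)\cap(I_k\times I_k)$. For $k\ge2$, the map $\sigma(x)=x\cdot v_k$ sends $I_{k-1}$ into $I_k$, by (5). It is onto, because $\sigma(y\cdot u_k\cdot e_{k-1})=y$ for $y\in I_k$. Thus $|I_k|\le|I_{k-1}|$.

Suppose that equality holds, so that $\sigma$ is a bijection. Let $(x,y)\in G_{k-1}$ be realized by a one-jump run on an iteration $z$ of level $k-1$. Let $z'$ be an untouched iteration of that level. Then the iteration $u_kz'zv_k$ has a one-jump run from $\sigma(x)$ to $\sigma(y)$ that touches one more iteration. In particular, $\sigma$ embeds $G_{k-1}$ in $G_k$.

Call level $k\geq2$ *flat* if $|I_k|=|I_{k-1}|$ and $|G_k|=|G_{k-1}|$. At a flat level the embedding is onto. By induction:

$(*)$ If levels $j+1,\dots,k$ are flat, then each pair in $G_k$ is realized, on some iteration of level $k$, by a one-jump run that touches at least $k-j+1$ iterations.

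The pair $(-|I_k|,|G_k|)$ increases lexicographically at each level that is not flat. It takes at most $|S|(|S|^2+|S|+1)\le3|S|^3$ values, so fewer than $3|S|^3$ of the levels $2,\dots,d$ are not flat. The sets
$$(\Lambda^i,\Lambda^{i+1}]\ \cup\ (d+1-\Lambda^{i+1},\,d+1-\Lambda^i],\qquad0\le i<3|S|^3,$$
are disjoint, so one of them contains only flat levels. For that $i$, put
$$\lambda=\Lambda^i,\qquad\mu=\Lambda^{i+1},\qquad\nu=d+1-\lambda.$$

*Building the word.* Let $n=\lfloor\varepsilon^{-1/2}\rfloor$. Let $w$ be the loop of level $d$ in which loops of levels $\mu$ and $\nu$ have $n$ iterations and all other loops have one. Its length is $T=\Theta(n^2)=\Theta(1/\varepsilon)$.

Call iterations of level $\nu$ *outer* and those of level $\mu$ *inner*. A position is *central* if it lies in an inner iteration that is neither first nor last in its loop. A *defect* is either a single noncentral position or a pair of positions in one outer iteration. There are $O(n)$ defects of the first kind and $O(n^3)$ of the second. Call the following sets of positions *exceptional*:

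1. a single noncentral position outside the loop of level $\nu$ or in its first iteration;
2. two positions in the same inner iteration, or in adjacent inner iterations of one loop;
3. the union of two distinct defects.

Exceptional sets have size at most 4, and there are $O(n^{2j-2})$ of size $j$. This is immediate for the first two classes. In the third, there are $O(n^2)$ choices of two noncentral positions, or of a pair defect containing a noncentral position. There are $O(n^4)$ choices of a pair defect and a separate noncentral position, or of two overlapping pair defects. There are $O(n^6)$ choices of two disjoint pair defects.

Jump sets that contain an exceptional set $P$ therefore contribute at most
$$\sum_{P\text{ exceptional}}\varepsilon^{|P|-1}(1+\varepsilon)^T=O(1)$$
to the first sum in (3).

*Excluding other failures.* Suppose that the jump set of some failure of $w$ from $s$ contains no exceptional set. All its jumps lie in the loop of level $\nu$, and it contains at most one defect. Hence each touched outer iteration is of one of the following kinds, and all but at most one are of the first:

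- (i) it has one jump, which is central;
- (ii) it has two central jumps, in distinct nonadjacent inner iterations;
- (iii) it has one jump, which is noncentral, and it is not the first outer iteration.

Let $x_0$ be the image under $e_\nu$ of the state in which the run enters the loop of level $\nu$. Let $x_j$ be the image under $e_\nu$ of the state just after the $j$th touched outer iteration. The last $x_j$ is $\bot$. Put $X=\nu-\lambda+1$ and $Y=\mu-\lambda+1$, so that $X\ge Y$. We replace the $j$th touched outer iteration by an iteration of level $\nu$ that runs from $x_{j-1}$ to $x_j$ with the same number of jumps.

In kinds (i) and (ii) there is no jump in $u_\nu$ or $v_\nu$. By (5), the run may be started at $x_{j-1}$, and it ends at $x_j$. Each touched inner iteration lies between untouched ones. It is therefore entered in $I_\mu$, and together with the next iteration it realizes a pair in $G_\mu$. Replace these two iterations by one given by $(*)$, in which the run touches at least $Y$ iterations. Counting also levels $\mu+1,\dots,\nu$, the new run touches at least $X$ iterations in kind (i), and at least $X+Y$ in kind (ii).

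In kind (iii), the preceding outer iteration is untouched or of kind (i), so it ends in $I_\nu$. The iteration is thus entered at $x_{j-1}$, and $(x_{j-1},x_j)\in J(e_\nu e_\nu)=J(e_\nu)$. This pair lies in $G_\nu$. By $(*)$ for the upper range of flat levels, it has a realization that touches at least $Y$ iterations.

Whenever $x_j=x_{j'}$ with $j<j'$, delete the new iterations $j+1,\dots,j'$. At most $|S|$ iterations remain. Precede them by one untouched iteration, and substitute the resulting loop for the loop of level $\nu$ in $w$. This gives a failure from $s$ with $m\le|S|+1$ jumps and $\tau\ge(m-1)X+Y$. Since $X=d+1-(2\lambda-1)$ and $Y=2|S|\lambda+1$,
$$\tau\ge(d+1)(m-1)-|S|(2\lambda-1)+2|S|\lambda+1>(d+1)(m-1).$$
This contradicts safety.

Hence $R_\varepsilon(s,w)=O(1)$, and Lemma 1(a) with (2) gives loss $O(\varepsilon)$. By Theorem 1 the order cannot be finite. □

**Corollary 1** *In a recoverable MDP with fixed $c>0$, either $\Pi(\varepsilon)=O(\varepsilon)$, or $\Pi(\varepsilon)=\Theta(\varepsilon^{d/(d+1)})$ for an integer $d$ with $1\le d<d_0$. Which case holds, and the value of $d$, can be computed from the intended moves, the support of $q$, and the set of efficient moves.*

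*Proof.* The dichotomy follows from Theorems 1 and 3.

If a safe program of depth $d'$ exists, Lemma 2 gives words of length $\Omega(\varepsilon^{-d'/(d'+1)})$ with $R_\varepsilon\le1$. Applying Lemma 4 to their prefixes gives, for each $d\le d'$, a safe program of depth $d$ whose words have length at most $|M|$. It therefore suffices to test the finitely many such programs of depth at most $d_0$.

To test one of depth $d$, only failures with at most $d$ jumps need be considered. In any loop, a maximal stretch of untouched iterations can be replaced by a single shortest iteration, which has the same profile. This leaves finitely many words and runs on which to check (6). □

## 4 Examples

We first describe a machine with several kinds of fault. Fix positive integers $f_1,\dots,f_h$. The states are a healthy state $0$ and fault states $(i,j)$, with $1\le i\le h$ and $1\le j\le f_i$.

- There are operating actions $a_1,\dots,a_h$. The intended effect of $a_k$ is to *clear* any state $(i,j)$ with $i<k$, sending it to $0$, and to leave other states unchanged. Its reward is $-1$ in state $(k,f_k)$ and $0$ elsewhere.
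- For each state there is a service action, with reward $-1$, whose intended effect is to move to that state. These actions make the MDP recoverable.
- A slip first makes the intended move, reaching a state $x$. It then moves to a uniformly chosen state among $(1,1),\dots,(h,1)$ and, if $x=(i,j)$ with $j<f_i$, also $(i,j+1)$.

Here $g=0$. The wasteful moves are the clearing moves and the moves with reward $-1$. Define $z_h=1$ and $z_{i-1}=f_iz_i+1$.

**Theorem 4** *This MDP has order $z_0-1$. Consequently, every integer $d\ge1$ is the order of a recoverable MDP with at most $1+3\log_2(d+1)$ states.*

*Proof.* Consider a safe program of depth $d$. It contains no service action. Let $k_i$ be the number of levels whose iterations use only $a_1,\dots,a_i$, so that $0=k_0\le k_1\le\dots\le k_h=d$.

Suppose that $k_{i-1}<k_i$, and take a loop of level $k_i$ with $f_i+1$ iterations. In each of the first $f_i$, place a jump inside an iteration of level 1. These jumps can lead successively to $(i,1),\dots,(i,f_i)$, since no action in the loop clears these states. In the last iteration, jump to $\bot$ at a letter $a_i$ inside an iteration of level $k_{i-1}+1$. Safety requires
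$$(d-k_i)+f_ik_i+(k_i-k_{i-1})\le(d+1)f_i,$$
which rearranges to
$$d+1-k_{i-1}\le f_i(d+1-k_i)+1.$$
The last inequality also holds when $k_{i-1}=k_i$. Downward induction on $i$ gives $d+1\le z_0$.

Conversely, let $n$ be a large integer, $\varepsilon=n^{-z_0}$, $m_i=n^{z_0-z_i}$ and $T=m_h$. Let $w$ be the word of length $T$ whose $t$th letter is $a_i$, for the largest $i\le h$ such that $m_{i-1}$ divides $t$. Execute it from state $0$.

For $i<h$, faults of kind $i$ are cleared every $m_i$ steps, and the whole word has $m_h$ steps. So for every $i$, being in $(i,f_i)$ requires $f_i$ slips among the preceding $m_i$ steps. The expected number of moves $a_i$ made in that state is at most
$$(T/m_{i-1})(\varepsilon m_i)^{f_i}=n^{z_{i-1}-1-f_iz_i}=1.$$
Clearing moves are no more numerous than slips, whose expected number is $\varepsilon T\le1$. Thus $R_\varepsilon(0,w)\le h+1$. Lemma 1(a) gives $\Pi(\varepsilon)=O(\varepsilon^{1-1/z_0})$ along these values of $\varepsilon$. By Theorem 1 the order is at least $z_0-1$.

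Finally, any integer $z\ge2$ can be reduced to 1 by replacing an even value $z$ with $z-1$ and an odd value with $(z-1)/2$. These steps correspond to $f_i=1$ and $f_i=2$. The resulting sequence has $\sum_if_i\le3\log_2z$. □

| $(f_1,\dots,f_h)$ | $(1)$ | $(2)$ | $(1,1)$ | $(2,2)$ | $(2,2,2)$ |
|---|---|---|---|---|---|
| Number of states | 2 | 3 | 3 | 5 | 7 |
| Exponent of $\Pi(\varepsilon)$ | $1/2$ | $2/3$ | $2/3$ | $6/7$ | $14/15$ |

**Table 1:** Exponents given by Theorem 4.

The first two columns of Table 1 correspond to the classical cases of a single unit and a duplicated unit. Theorems 3 and 4 together show that the largest finite order for a given number of states lies between $2^{\Omega(|S|)}$ and $2^{O(|S|^3\log|S|)}$.

Our second example shows that recoverability is needed. It has wear states $0,\dots,4$ and trap states $x,y$. In a wear state, the action *run* has reward 0 and is intended to leave the state unchanged. A slip increases the wear by one, or leads from 4 to $x$. In a wear state, the action *service* has reward $-1$ and always leads to 0. In a trap state, both actions have reward $-1$ and intended successor $x$. A slip leads from $x$ to $y$ and from $y$ to 0. Leaving the trap from $x$ takes two consecutive slips, and hence $\Theta(\varepsilon^{-2})$ expected steps under any policy.

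With free observations, servicing at the first sign of wear gives $-\varepsilon\le\gamma(\varepsilon,0)\le0$. Now let $T=\lceil\varepsilon^{-3/5}\rceil$. Servicing blindly every $T$ steps causes at most $(\varepsilon T)^5=O(\varepsilon^2)$ expected trap entries per period. The loss of this policy is therefore $O(1/T)$.

Conversely, take any policy and condition on the history before a block of $T$ steps, as in Lemma 1(b). If the block starts in the trap or includes a service or an observation, it costs at least $\min(1,c)$. Otherwise the trap is entered with probability $\Omega((\varepsilon T)^5)=\Omega(\varepsilon^2)$, and each entry has expected cost $\Theta(\varepsilon^{-2})$. So the long-run cost per block is bounded below by a positive constant. Hence $\Pi(\varepsilon)=\Theta(\varepsilon^{3/5})$, a rate that no recoverable MDP can have.

## 5 Conclusion

In a recoverable, nearly deterministic MDP, the long-run price of observation is governed by a single computable quantity, the greatest depth of a safe loop program. When this depth is finite, it fixes the exponent of the price. For sufficiently cheap observations, it also fixes the exponent of the optimal observation rate. A state-dependent sensing interval can then improve the loss only by a constant factor. The choice of blind actions between observations, by contrast, can change the exponent.

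The results are asymptotic, and the constants supplied by Ramsey's theorem are very large. We have not determined the leading constant of the price or the complexity of computing the order. When the order is infinite, we prove only the upper bound $O(\varepsilon)$. A finer classification of that case would have to deal with blind sequences long enough to contain many slips.
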